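# The Price of Well-Nested Word Order under a Predictive Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Words that belong together are usually said together. Futrell and Hahn attribute this to a constraint on predictive information. In their six-variable simulations, the best orders were well-nested: every correlated group was contiguous. We determine, up to constants, how far this finding extends to arbitrary sources of $n$ words spoken in a fixed order. Call a group $\lambda$-cohesive if each nonempty proper part shares at least $\lambda$ times as much information with its complement as the whole group does. There is a sharp threshold at $\lambda=1$. For every $\lambda<1$, keeping a hierarchy of such groups contiguous can multiply the minimal predictive information by a factor linear in $n$. At $\lambda=1$ the factor is below $3.92$ for every source, and it can approach $2$. For $\lambda>1$ its worst case lies between $1+\frac1{2\lambda}$ and $1+\frac1{2(\lambda-1)}$. Cohesion thus makes a well-nested order approximately optimal, but no fixed amount of it guarantees exact optimality.

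## Introduction

In *the old sailor mended a torn net*, the words of *the old sailor* form one unbroken stretch and those of *a torn net* form another. This is the usual arrangement, though languages also allow a clitic or a parenthetical to interrupt a phrase. Can one processing pressure produce both the rule and the exceptions?

Futrell and Hahn [1] propose that languages keep predictive information low. They support the application to phrase structure with a six-variable source whose correlations follow a tree. Among all orders of these variables, the best ones keep every subtree contiguous. Their supplement adds further length-six simulations and an identity that suggests a general link. It gives no theorem on when well-nested orders are optimal, or how much they can lose.

We prove such theorems, along with examples that limit any strengthening. There are three main findings:

1. Every source determines its own hierarchy of statistical phrases. Some order that keeps all of them contiguous is within a factor $3.92$ of optimal, whatever the sentence length or depth of embedding.
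2. This factor cannot be lowered below $2$, even for sources that are Markov on a tree.
3. If the inequality defining a phrase is relaxed by any fixed percentage, the factor can grow linearly with sentence length.

## Results

### Predictive Information

A **source** is a collection of finite random variables $X_v$, indexed by a set $V$ of $n\ge2$ **words**. As in the hierarchy simulation of [1], each word is one symbol, and the language chooses only the order. For $S\subseteq V$, let
$$f(S)=\mathrm I[X_S:X_{V\setminus S}].$$
If an order $\pi$ has prefixes $S_0,\dots,S_n$, its predictive information [2,3] is
$$E(\pi)=\log(n+1)+\frac{C(\pi)}{n+1},\qquad C(\pi)=\sum_{t=0}^n f(S_t) \tag{1}$$
(see Methods). An order is **optimal** if it minimizes the **cost** $C$.

### Phrases

We need a notion of a correlated group that applies to any source. A nonempty set $A$ is **$\lambda$-cohesive** if
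$$f(B)\ge\lambda f(A)\quad\text{for every nonempty }B\subsetneq A.$$
It is a **phrase** if $f(B)>f(A)$ for all such $B$. A phrase is thus more self-contained than any of its parts. In combinatorial optimization, such sets are called extreme sets [4,5].

A **hierarchy** is a family of nonempty sets, including $V$ and the single words, in which any two members are nested or disjoint. It is $\lambda$-cohesive if all its members are. The phrases of a source, together with $V$, always form a $1$-cohesive hierarchy (Lemma 1).

Following [1], an order is **well-nested** if every member of the hierarchy is contiguous. The **price** of the hierarchy is the least cost of a well-nested order divided by the least cost of any order, with $0/0=1$.

Upper bounds on the price also bound the corresponding ratio of $E$, by (1). Lower bounds carry over as well: giving each word its values in many independent copies of the source multiplies $f$ and makes $\log(n+1)$ negligible.

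### The Price of Well-Nestedness

The table gives our bounds for $\lambda$-cohesive hierarchies. Here $\varepsilon>0$ is arbitrary, and the examples use large $n$.

| Cohesion | Some source has price at least | Every source has price at most | Theorems |
|---|---|---|---|
| $0<\lambda<1$ | $\Omega((1-\lambda)n)$ | $n-1$ | 6 |
| $\lambda=1$ | $2-\varepsilon$ | $3.92$ | 1, 4 |
| $\lambda>1$ | $1+\frac1{2\lambda}-\varepsilon$ | $\min\{3.92,\ 1+\frac1{2(\lambda-1)}\}$ | 1, 2, 5 |

**Pairwise correlation is not enough.** In the example for $\lambda<1$, words in the same group are dependent, and any two words in different groups are independent. A table of pairwise correlations would identify the groups exactly. Keeping them contiguous nevertheless costs a factor linear in $n$.

**What optimal orders preserve.** In an optimal order, the spans of two phrases never partly overlap. A $\lambda$-cohesive phrase of $m$ words, with $\lambda>1$, is interrupted by at most $m/(2(\lambda-1))$ other words (Theorem 3). For even $m$, every positive number of interrupting words below $(m-2)/(2(\lambda-1))$ is forced by some source (Theorem 5).

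**The six-variable tree.** The tree used in [1] has two triples, each containing a pair. Whenever these four groups are phrases, every optimal order is well-nested with respect to that tree (Corollary 1). This is a property of the particular tree. There is a five-word source in which every optimal order breaks a phrase.

## Discussion

**Information theory and language.** Earlier work connects statistical dependence with proximity in the string [1,6] and with grammatical grouping [7]. Low mutual information has also long served as a cue to constituent boundaries [8]. Our results give a condition under which a pressure for proximity is approximately satisfied by strict nesting, and show that its threshold cannot be lowered.

**Linguistics.** The rarity of crossing dependencies has been attributed to dependency length minimization [9]. For unweighted trees, shortest noncrossing orders are well understood [10–12]. We recall from Iordanskii's work [10] a ratio of at most $3/2$ to the unconstrained optimum, though we do not use it. Our upper bounds allow arbitrary dependence among words, including synergy and redundancy.

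The allowance for limited interruption agrees qualitatively with treebanks, where discontinuity occurs but is mild [13]. That literature uses "well-nested" in a weaker sense than [1] and this paper do.

**Combinatorial optimization.** Minimizing $C$ is a submodular linear ordering problem, whose approximability is studied in [14–16]. Our question is instead what a prescribed hierarchy costs. Extreme sets can be found with $O(n^3)$ evaluations of $f$ [5], but we know of no earlier bound on the cost of keeping them all contiguous. Theorems 1–3 hold for every symmetric submodular $f$ with $f(\emptyset)=0$. They therefore also cover weighted dependency length on arbitrary graphs.

**Limitations.** The exact worst-case price at $\lambda=1$ remains open between $2$ and $3.92$. We treat sentences of fixed length and do not optimize the code for the words themselves. Our phrases are statistical objects, and a source may have few of them. Whether syntactic constituents are $1$-cohesive is an empirical question that we have not tested.

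## Methods

**Summing over cuts.** As in [1], independent sentences are concatenated with a delimiter. The number $t\in\{0,\dots,n\}$ of words since the last delimiter is uniform, and both the past and the future determine it. Given $t$, their mutual information is $f(S_t)$. This proves (1), which appears up to constants in the supplement of [1].

**Sources from weighted edges.** An **edge** is a set $e$ of at least two words, with a positive rational weight $w_e$. A set $S$ **splits** another set if it contains some but not all of it.

Scale the weights to integers. Independently for each $e$, give its words $w_e$-bit strings that are uniformly random subject to having XOR zero. Let $X_v$ list the strings given to $v$. Then, up to the scale factor,
$$f(S)=\sum_{e\text{ split by }S}w_e. \tag{2}$$
Two words are dependent exactly when they form an edge. If all edges are pairs, $C$ is the weighted sum of edge lengths. If these pairs form a tree, the source is Markov on that tree.

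**Binary words.** Alternatively, give $x\in\{-1,1\}^V$ probability
$$2^{-n}\Big(1+\theta\sum_e\sqrt{w_e}\prod_{v\in e}x_v\Big)$$
for small $\theta$. In nats, $\mathrm H[X_S]=|S|\ln2-\frac{\theta^2}2\sum_{e\subseteq S}w_e+O(\theta^3)$, so $2f/\theta^2$ converges to (2).

The examples in Section B rest on finitely many inequalities, which become strict if $\lambda$ is replaced by a slightly larger rational. We may therefore assume $\lambda$ is rational. For the same reason, their claims about cohesion, price and optimal orders also hold with binary words.

# Supplemental Information

## A. Bounds for all sources

### A.1 Rounding a cut

Since $f(S)=\mathrm H[X_S]+\mathrm H[X_{V\setminus S}]-\mathrm H[X_V]$, the function $f$ is symmetric under complementation and submodular:
$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T).$$
For $|A|\ge2$, put $\delta(A)=\min_{\emptyset\ne B\subsetneq A}f(B)-f(A)$. The next lemma is the standard uncrossing argument for extreme sets [4,5].

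**Lemma 1.** *If $S$ splits $A$, then*
$$f(S)\ge\max\{f(S\setminus A),\,f(S\cup A)\}+\delta(A).$$
*Any two phrases are nested or disjoint.*

*Proof.* Submodularity gives $f(S)-f(S\cup A)\ge f(S\cap A)-f(A)\ge\delta(A)$. Applying this to $V\setminus S$ gives the other inequality. If two phrases $A,B$ split each other, then $f(B)>f(B\setminus A)>f(B)$, which is impossible. ∎

We call replacing $S$ by $S\setminus A$ or $S\cup A$ **rounding** at $A$.

### A.2 Gathering groups at anchors

Fix an order $\pi$ and name the words by their positions, so that $S_t=\{1,\dots,t\}$. For $A\subseteq V$, define
$$g_A(t)=f(S_t\setminus A),\quad h_A(t)=f(S_t\cup A),\quad \mu_A=\frac{g_A+h_A}2,\quad d_A=h_A-g_A.$$
Submodularity makes $d_A$ nonincreasing in $t$. Together with symmetry, it gives $|d_A|\le f(A)$. Also $\mu_V=d_V=0$ and $C(\pi)=\sum_x\mu_{\{x\}}(x)$.

Put
$$\Delta_A(s,t)=\mu_A(s)-\mu_A(t)+\tfrac12|d_A(s)-d_A(t)|.$$
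This equals $g_A(s)-g_A(t)$ when $s\ge t$, and $h_A(s)-h_A(t)$ when $s\le t$. In either case, submodularity gives, for every $B\subseteq A$,
$$f\big(B\cup(S_s\setminus A)\big)\le f\big(B\cup(S_t\setminus A)\big)+\Delta_A(s,t). \tag{3}$$

Now take a $1$-cohesive hierarchy, viewed as a rooted tree. Choose an **anchor** $\tau_A\in A$ for each member $A$. Ordering the children of every member by their anchors gives a well-nested order $\sigma$.

**Lemma 2.** *For a word $x$ with ancestors $\{x\}=A_0\subsetneq\dots\subsetneq A_j=V$, write $\tau_i=\tau_{A_i}$ and*
$$b(x)=\mu_{\{x\}}(x)+\sum_{i=1}^j\Delta_{A_i}(\tau_i,\tau_{i-1}).$$
*Then $C(\sigma)\le\sum_xb(x)$.*

*Proof.* Let $T_0$ be $S_{x-1}$ or $S_x$, and define
$$T_i=(T_{i-1}\cap A_i)\cup(S_{\tau_i}\setminus A_i).$$
Outside $A_i$, the set $T_{i-1}$ agrees with $S_{\tau_{i-1}}$. So (3) gives $f(T_i)\le f(T_{i-1})+\Delta_{A_i}(\tau_i,\tau_{i-1})$.

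The final set $T_j$ agrees with $S_{\tau_i}$ on $A_{i+1}\setminus A_i$. A sibling $B$ of $A_i$ therefore precedes $x$ in $\sigma$ exactly when $\tau_B\in T_j$. These siblings, over all $i$, partition $V\setminus\{x\}$.

Round $T_j$ at each sibling it splits, sending that sibling to the side of its anchor. By Lemma 1, $f$ does not increase. The result is the prefix of $\sigma$ just before or just after $x$, according to the choice of $T_0$. Average over the two choices and sum over $x$. ∎

### A.3 A constant factor at every depth

Each of the $j$ terms in Lemma 2 may be positive, so we must keep losses from accumulating down the tree. We do this by anchoring every group at the same random quantile. The device resembles random $\alpha$-points in scheduling [17].

**Theorem 1.** *Every $1$-cohesive hierarchy has price at most $\frac32(1+\ln5)<3.92$.*

*Proof.* Let $\pi$ be optimal. Draw one number $u$ uniformly from $[\frac16,\frac56]$. For every member $A$, let $\tau_A$ be its $\lceil u|A|\rceil$-th word. Then $\tau_A$ lies in an initial segment $J$ of $A$ exactly when $u|A|\le|J|$.

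**Step 1: Comparing a child with its parent.** Let $A$ be a child of $P$, and let $t\in A$. Define
$$c_A(t)=\begin{cases}\max\{d_P(t),0\}&\text{if $t$ precedes all of }P\setminus A,\\ \min\{d_P(t),0\}&\text{if $t$ follows all of }P\setminus A,\\ 0&\text{otherwise.}\end{cases}$$
Suppressing the argument $t$, set
$$r_A=\min\{g_A,h_A\}-\max\{g_P,h_P\}+|c_A|.$$
Clearly $c_A$ lies between $0$ and $d_P$. We claim that it also lies between $0$ and $d_A$, and that $r_A\ge0$.

In the third case, both $S_t\setminus A$ and $S_t\cup A$ split $P$, so Lemma 1 proves the claim. In the first case, $g_A=g_P$, and $S_t\cup A$ splits $P$, so $h_A\ge\max\{g_P,h_P\}$. Thus $d_A\ge c_A\ge0$ and $r_A=0$. The second case is symmetric.

Since $\mu_A=\min\{g_A,h_A\}+|d_A|/2$ and $\mu_P=\max\{g_P,h_P\}-|d_P|/2$, we obtain
$$\mu_A-\mu_P=r_A+\tfrac12|d_P-c_A|+\tfrac12|c_A-d_A|. \tag{4}$$

**Step 2: Cost as the length of a walk.** Associate a walk on the real line with each word $x$. Descend the tree from $V$ to $\{x\}$. On passing from $P$ to $A$, make the three moves
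$$d_P(\tau_P)\ \to\ d_P(\tau_A)\ \to\ c_A(\tau_A)\ \to\ d_A(\tau_A). \tag{5}$$
The walk starts at $0$ and ends at $d_{\{x\}}(x)$. Regrouping the terms of $b(x)$ gives
$$b(x)=\sum_{P\to A}\Big[\mu_A(\tau_A)-\mu_P(\tau_A)+\tfrac12|d_P(\tau_P)-d_P(\tau_A)|\Big].$$
By (4), this is $\sum_{P\to A}r_A(\tau_A)$ plus half the length of the walk. Half the length equals $\frac12|d_{\{x\}}(x)|$ plus the distance travelled toward $0$.

If all anchors above $x$ were $x$ itself, $b(x)$ would equal $\mu_{\{x\}}(x)$, and only the middle move of (5) would head toward $0$. Summing this identity over $x$ gives
$$C(\pi)=R+D+\tfrac12Z, \tag{6}$$
where, with $P$ denoting the parent of $A$,
$$R=\sum_{A\ne V}\sum_{t\in A}r_A(t),\qquad D=\sum_{A\ne V}\sum_{t\in A}|d_P(t)-c_A(t)|,\qquad Z=\sum_x|d_{\{x\}}(x)|.$$

Return to the random anchors, and let $Y$ be the total distance that the $n$ walks travel toward $0$. Each word of $A$ is its anchor with probability at most $3/(2|A|)$. Lemma 2 therefore gives
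$$\mathbb E\,C(\sigma)\le\tfrac32R+\mathbb EY+\tfrac12Z. \tag{7}$$

**Step 3: Counting crossings of one level.** Fix $\xi>0$. For each member $A$, put
$$J_A=\{t\in A:d_A(t)>\xi\},\qquad \Phi_A=\max\{0,\ |J_A|/u-|A|\}.$$
The set $J_A$ is an initial segment of $A$.

Let $|P|\ge2$, and let $F$ be the child containing the first word of $P$. No other child $A$ can have $c_A>0$. The set $K=\{t\in F:c_F(t)>\xi\}$ is an initial segment of $F$, contained in both $J_P$ and $J_F$. Put $k=|K|$ and $\ell_P=|J_P|-k$.

The moves (5) cross $\xi$ downward at most once. They do so exactly when $\tau_A\notin K$ and at least one of $\tau_P,\tau_A$ lies in $J_P$. Let $Y_P$ be the sum of $|A|$ over the children for which this happens. Let $\chi_P$ be the indicator of $k<u|F|\le k+\ell_P$. We claim that
$$Y_P\le\ell_P/u+|F|\chi_P+\Phi_F-\Phi_P. \tag{8}$$

- *Suppose $\tau_P\in J_P$ and $\tau_F\in K$.* Then $Y_P=|P|-|F|$. Also $\Phi_P=(k+\ell_P)/u-|P|$ and $\Phi_F\ge k/u-|F|$, which gives (8).
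- *Suppose $\tau_P\in J_P$ and $\tau_F\notin K$.* Then $k<u|F|\le u|P|\le k+\ell_P$, so $\chi_P=1$. We have $Y_P=|P|=(k+\ell_P)/u-\Phi_P$ and $k/u<|F|$, which gives (8).
- *Suppose $\tau_P\notin J_P$.* Then $\Phi_P=0$. A child $A\ne F$ contributes only if $|A|\le|J_P\cap A|/u$, so these children contribute at most $\ell_P/u$ in total. The child $F$ contributes only if $\tau_F\in J_P\setminus K$, which forces $\chi_P=1$.

Now sum (8) over $P$. Each member plays the role of $F$ at most once. The $\Phi$ terms therefore total at most
$$\sum_x\Phi_{\{x\}}=(1/u-1)z,$$
where $z$ counts the words with $d_{\{x\}}(x)>\xi$. Moreover, $\mathbb E\,|F|\chi_P\le\frac32\ell_P$. Writing $\kappa=\mathbb E[1/u]=\frac32\ln5$, we obtain
$$\mathbb E\sum_PY_P\le(\kappa+\tfrac32)\sum_P\ell_P+(\kappa-1)z.$$

**Step 4: Integrating.** For $\xi<0$, the same argument applies almost surely, with final segments in place of initial ones and $1-u$ in place of $u$. Over all levels, the quantities $\sum_PY_P$, $\sum_P\ell_P$ and $z$ integrate to $Y$, $D$ and $Z$. So (7) becomes
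$$\mathbb E\,C(\sigma)\le\tfrac32R+(\kappa+\tfrac32)D+(2\kappa-1)\tfrac Z2.$$
Since $\kappa<\frac52$, (6) bounds this by $(\kappa+\frac32)C(\pi)$. Some value of $u$ does at least as well as the average. ∎

### A.4 Strong cohesion

For large $\lambda$, independent anchors give a bound that is sharp to first order in $1/\lambda$.

**Theorem 2.** *For $\lambda>1$, every $\lambda$-cohesive hierarchy has price at most $1+\frac1{2(\lambda-1)}$.*

*Proof.* Let $\pi$ be optimal, and choose all anchors independently and uniformly. The terms of $\sum_xb(x)$ involving $\Delta_P$ have total expectation
$$\frac1{|P|}\sum_{s,t\in P}\Delta_P(s,t)=\frac1{2|P|}\sum_{s,t\in P}|d_P(s)-d_P(t)|\le\tfrac12|P|f(P). \tag{9}$$
The inequality holds because two independent draws from one distribution on $[-a,a]$ differ by at most $a$ on average. If $P$ is contiguous in $\pi$, then $d_P$ is constant on $P$ and the expectation is zero. Hence
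$$\mathbb E\,C(\sigma)\le C(\pi)+\tfrac12\sum_{P\text{ not contiguous}}|P|f(P). \tag{10}$$

Next we show that $f(S)\ge\sum\delta(P)$ for every $S$, where the sum is over the members $P\ne V$ split by $S$. Take a minimal such member $A$, with parent $P$. Round $S$ to $S\setminus A$ if it meets $P\setminus A$, and to $S\cup A$ otherwise. This lowers $f$ by at least $\delta(A)$. The new set still splits $P$, so it splits the same members as before, except for $A$. Induction proves the claim.

A member $P$ that is not contiguous is split by at least $|P|$ prefixes of $\pi$, and $\delta(P)\ge(\lambda-1)f(P)$. The sum in (10) is therefore at most $C(\pi)/(\lambda-1)$. ∎

### A.5 The shape of optimal orders

An **intruder** in $A$ is a word outside $A$ that lies between two words of $A$.

**Theorem 3.** *In every optimal order:*

*(a) No disjoint phrases $A,B$ satisfy $\min A<\min B<\max A<\max B$.*

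*(b) Every two-word phrase is contiguous.*

*(c) A $\lambda$-cohesive phrase $A$ with $\lambda>1$ has at most $|A|/(2(\lambda-1))$ intruders.*

*Proof.* (a) Suppose otherwise. Put $p=\min B$, $q=\max A$ and $Q_t=(S_t\cup A)\setminus B$. Choose $s$ to minimize $f(Q_s)$ over $p-1\le s\le q$. Since $Q_{p-1}=Q_p$ and $Q_{q-1}=Q_q$, we may assume $p\le s<q$.

Form a new order by listing $S_s\setminus B$, then $A\setminus S_s$, then $B\cap S_s$, then the rest. Keep the old order within each block. For a word $x$ and $t\in\{x-1,x\}$, the prefix $S_t$ adjacent to $x$ is replaced as follows.

- If $x\le s$ and $x\notin B$, it becomes $S_t\setminus B$. If $x>s$ and $x\notin A$, it becomes $S_t\cup A$. Each is either unchanged or a rounding, so $f$ does not increase.
- If $x\le s$ and $x\in B$, it becomes $Q_s\cup(S_t\cup A)$. These two sets intersect in $Q_t$. The new value is thus at most $f(S_t\cup A)+f(Q_s)-f(Q_t)$, which is below $f(S_t)$ because $S_t$ splits $A$.
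- If $x>s$ and $x\in A$, it becomes $Q_s\cap(S_t\setminus B)$. These two sets have union $Q_t$. The new value is thus at most $f(S_t\setminus B)+f(Q_s)-f(Q_t)$, which is below $f(S_t)$ because $S_t$ splits $B$.

Summing over $x$ and $t$ shows that the new order is strictly cheaper.

(b) Suppose $A=\{p,q\}$ with $q>p+1$. Moving $p$ to just before $q$ replaces $S_p,\dots,S_{q-1}$ by
$$S_{p+1}\setminus A,\ \dots,\ S_{q-1}\setminus A,\ S_{q-1}.$$
By Lemma 1, the change in cost is less than $f(S_{q-1})-f(S_p)$. Symmetrically, the change from moving $q$ to just after $p$ is less than $f(S_p)-f(S_{q-1})$. One of the two changes is negative.

(c) Suppose there are $k\ge1$ intruders. Use the hierarchy consisting of $A$, $V$ and the single words, with uniform anchors. For an intruder $x$, both $S_{x-1}$ and $S_x$ split $A$. The rounding in Lemma 2 therefore saves at least $\delta(A)$ on $b(x)$. By (9),
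$$\mathbb E\,C(\sigma)\le C(\pi)+\tfrac12|A|f(A)-k\delta(A).$$
Optimality forces $k\delta(A)\le\frac12|A|f(A)$. Now use $\delta(A)>0$ and $\delta(A)\ge(\lambda-1)f(A)$. ∎

**Corollary 1.** *Suppose six words are partitioned into two three-word phrases, each containing a two-word phrase. Then every optimal order keeps these four phrases contiguous.*

*Proof.* By (b), each triple consists of two contiguous units, a pair and a single word. By (a), the units of the two triples cannot alternate. So if some triple is broken, one triple $A$ has the whole of the other between its pair and its single word $x$.

Reversing the order if necessary, assume $x$ is last. Moving $x$ to third place replaces $S_3,S_4,S_5$ by $A,\ S_3\cup A,\ S_4\cup A$. This is strictly cheaper, by Lemma 1 and $f(A)<f(\{x\})=f(S_5)$. ∎

## B. Examples

All sources in this section are specified by weighted edges, as in (2).

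### B.1 A factor of two

Allowing one interrupting word in each of a chain of phrases can nearly halve the cost.

**Theorem 4.** *For every $\varepsilon>0$, some source that is Markov on a tree has a phrase hierarchy of price greater than $2-\varepsilon$.*

*Proof.* Let $N$ be a multiple of $2^k$. Form a path from consecutive blocks $T_0,\dots,T_{k+1}$, with
$$|T_0|=1,\qquad |T_j|=N/2^j\quad(1\le j\le k),\qquad |T_{k+1}|=N/2^k.$$
Edges inside $T_j$ have weight $2^j$. The edge from $T_{j-1}$ to $T_j$ has weight $2^j-1$. For $1\le j\le k$, attach a new word $p_j$ to the last word of $T_j$, with weight $2^j-1$.

For $1\le j\le k$, let
$$A_j=T_j\cup\dots\cup T_{k+1}\cup\{p_{j+1},\dots,p_k\},$$
so that $f(A_j)=2^{j+1}-2$. Let $Q_j$ be the path from the last word of $T_{j-1}$ through $T_j$ to $p_j$. Both of its ends lie outside $A_j$.

Each $A_j$ is a phrase. To see this, note that a nonempty proper subset $B$ splits some edge inside $A_j$. If that edge is not on $Q_j$, its weight is at least $2^{j+1}-1$. If it is on $Q_j$, its weight is $2^j$, and $B$ also splits a second edge of $Q_j$. Either way, $f(B)\ge2^{j+1}-1$.

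In a well-nested order, $A_j$ fills an interval of at least $2|T_j|$ positions. If the ends of $Q_j$ lie on opposite sides of this interval, its edges have total length at least $2|T_j|$. The same holds if they lie on one side, because $Q_j$ must reach the farthest word of $T_j$ and return. The paths $Q_j$ share no edges, so the cost is at least
$$\sum_{j=1}^k(2^j-1)\frac{2N}{2^j}\ge2(k-1)N.$$

Now list the main path in order, inserting $p_j$ just after $T_j$. Edges inside blocks have length $1$, and all others have length at most $2$. The cost is at most $(k+2)N+2^{k+4}$. Let $N\to\infty$ and then $k\to\infty$. ∎

### B.2 Strong cohesion does not force contiguity

The next examples nearly match Theorems 2 and 3(c).

**Theorem 5.** *Let $\lambda>1$.*

*(a) For every $\varepsilon>0$, some source has a $\lambda$-cohesive hierarchy of price greater than $1+\frac1{2\lambda}-\varepsilon$.*

*(b) For positive integers $N,k$ with $k<(N-1)/(\lambda-1)$, some source on $2N+k$ words has a $\lambda$-cohesive phrase of $2N$ words with $k$ intruders in every optimal order.*

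*Proof.* (a) Let $A$ be a path of $2N+1$ words with edge weights $\lambda$. Attach one more word $p$ to its middle, with weight $1$. The hierarchy consisting of $A$, $V$ and the single words is $\lambda$-cohesive. Placing $p$ next to the middle costs $2\lambda N+\lambda+1$.

In a well-nested order, $p$ is at one end. The tree path from $p$ to the word at the other end has total length at least $2N+1$. It avoids one arm of $A$, which has $N$ edges. The cost is therefore at least
$$(3N+1)+(\lambda-1)2N=2\lambda N+N+1.$$
Let $N\to\infty$.

(b) Take paths $A'$ and $A''$ of $N$ words each and a path $B$ of $k$ words, all with edge weight $M$. Let $a'$ be an end of $A'$ and $a''$ an end of $A''$. Let $b',b''$ be the ends of $B$, which coincide if $k=1$. Add three light edges: $a'a''$ of weight $2\lambda-1$, and $a'b'$ and $a''b''$ of weight $1$.

In the order $A',B,A''$, suitably oriented, all path edges have length $1$ and the light edges cost
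$$L=(2\lambda-1)(k+1)+2.$$
Take $M>L$. Every optimal order then lays out each of the three paths as a monotone block. The set $A=A'\cup A''$ has $f(A)=2$. Each nonempty proper subset either splits a path edge or equals $A'$ or $A''$, so its value is at least $2\lambda$. Thus $A$ is a $\lambda$-cohesive phrase.

Suppose $B$ is not the middle block. By symmetry, take the order $A',A'',B$. The light edges form routes from $a'$ to both ends of $B$, so their lengths sum to at least $(N+1)+(N+k)$. Their cost is at least $2N+k+1+(2\lambda-2)$. This exceeds $L$ because $(\lambda-1)k<N-1$. ∎

**Remark.** Taking $N=2$, $k=1$ and $\lambda=\frac32$ gives the five-word example mentioned in the Results.

### B.3 Below the threshold

We use the existence of expanders [18]. There is an $\eta>0$ such that, for all large $N$, some simple $4$-regular graph on $N$ vertices has at least $\eta j$ edges leaving every set of $j\le N/2$ vertices.

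**Theorem 6.** *Every hierarchy has price at most $n-1$. Conversely, there is an absolute constant $c>0$ such that, for $0<\lambda<1$ and all large even $n$, some source has a $\lambda$-cohesive hierarchy of price at least $c(1-\lambda)n$. Its members other than $V$ and the single words are disjoint pairs, and these are exactly the dependent pairs of words.*

*Proof.* Let $\pi$ be optimal. Symmetry and submodularity give $f(\{x\})\le f(S_{x-1})+f(S_x)$. For every $S$, it follows that
$$2f(S)=f(S)+f(V\setminus S)\le\sum_xf(\{x\})\le2C(\pi).$$
So every order costs at most $(n-1)C(\pi)$.

For the example, take an Euler circuit of an expander $G$ on $N=n/2$ vertices. The words are its $n$ visits to vertices, in cyclic order. Pair the two visits to each vertex. Define the source by three kinds of edges:

- each pair, with weight $1/n$;
- each cyclically consecutive triple, with weight $1$;
- the whole set $V$, with weight $W=\lceil6\lambda/(1-\lambda)\rceil$.

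A single word has value at least $W+3$, and a pair has value at most $W+6$. So the pairs are $\lambda$-cohesive. They are the only two-word edges, and hence the only dependent pairs.

In the order of the circuit, each prefix splits at most four triples. The cost is at most $(W+5)n$.

A well-nested order induces an order of the vertices of $G$. After $j$ pairs, its prefix separates the ends of at least $\eta\min\{j,N-j\}$ steps of the circuit. Each such step begins a different split triple. The cost is therefore at least $\eta\lfloor N^2/4\rfloor$. Since $W+5\le6/(1-\lambda)$, the ratio of the two costs is $\Omega((1-\lambda)n)$. ∎

## References

1. Futrell, R. & Hahn, M. Linguistic structure from a bottleneck on sequential information processing. *Nature Human Behaviour* (2025). doi:10.1038/s41562-025-02336-w; arXiv:2405.12109.
2. Bialek, W., Nemenman, I. & Tishby, N. Predictability, complexity, and learning. *Neural Computation* 13 (2001).
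3. Crutchfield, J. P. & Feldman, D. P. Regularities unseen, randomness observed: levels of entropy convergence. *Chaos* 13 (2003).
4. Luccio, F. & Sami, M. On the decomposition of networks in minimally interconnected subnetworks. *IEEE Transactions on Circuit Theory* 16 (1969).
5. Nagamochi, H. Minimum degree orderings. *Algorithmica* 56 (2010).
6. Hahn, M., Degen, J. & Futrell, R. Modeling word and morpheme order in natural language as an efficient trade-off of memory and surprisal. *Psychological Review* 128 (2021).
7. Mansfield, J. & Kemp, C. The emergence of grammatical structure from inter-predictability. Preprint (2023).
8. Magerman, D. M. & Marcus, M. P. Parsing a natural language using mutual information statistics. *AAAI* (1990).
9. Ferrer-i-Cancho, R. Why do syntactic links not cross? *Europhysics Letters* 76 (2006).
10. Iordanskii, M. A. Minimal numberings of the vertices of trees: approximate approach. *Fundamentals of Computation Theory* (1987).
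11. Hochberg, R. A. & Stallmann, M. F. Optimal one-page tree embeddings in linear time. *Information Processing Letters* 87 (2003).
12. Alemany-Puig, L., Esteban, J. L. & Ferrer-i-Cancho, R. Minimum projective linearizations of trees in linear time. arXiv:2102.03277 (2021).
13. Kuhlmann, M. & Nivre, J. Mildly non-projective dependency structures. *COLING/ACL* (2006).
14. Iwata, S., Tetali, P. & Tripathi, P. Approximating minimum linear ordering problems. *APPROX* (2012).
15. Farhadi, M., Gupta, S., Sun, S., Tetali, P. & Wigal, M. C. Hardness and approximation of submodular minimum linear ordering problems. arXiv:2108.00914 (2021).
16. Abboud, E. & Schwartz, R. Tight algorithm and hardness for submodular linear ordering. arXiv:2606.20202 (2026).
17. Chekuri, C., Motwani, R., Natarajan, B. & Stein, C. Approximation techniques for average completion time scheduling. *SIAM Journal on Computing* 31 (2001).
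18. Bollobás, B. The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9 (1988).
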